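# Dimension-free Lipschitz solution rules for "split" feasibility problems with a moving operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual regularity condition is known to yield the Aubin property of the solution map of a parameterized "split" feasibility problem. This paper asks whether it also allows one to choose a solution as a Lipschitz function of the parameter. The decision space is a Hilbert space, the parameter ranges over any metric space, and the operator is Lipschitz in the parameter. The constraint sets undergo translations or more general motions of convex type. If the operator takes values in an $L_q$ space or a Schatten class with $2\le q<\infty$, the answer is affirmative. Moreover, a uniform error bound yields retractions onto the solution sets that are jointly Lipschitz over the whole parameter space, with dimension-free constants. For $q=2$, local selections satisfy the known estimate of the Aubin bound. For $L_q$ with $q<2$ or $q=\infty$, even local Lipschitz selections may fail to exist.

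## 1 Introduction

Let $\mathbb X$ be a real Hilbert space and $\mathbb Y$ a real Banach space. The "split" feasibility problem of Censor and Elfving [6] asks for a point of a convex subset of $\mathbb X$ whose image under a linear operator lies in a convex subset of $\mathbb Y$. When the data depend on an element $p$ of a metric space $(P,d)$, it reads
$$\text{find } x\in C(p)\ \text{ such that }\ A_px\in Q(p). \tag{SFP$_p$}$$
Its solution map and its residual are
$$\Sigma(p)=C(p)\cap A_p^{-1}(Q(p)),\qquad \nu(p,x)=\operatorname{dist}(A_px;Q(p))+\operatorname{dist}(x;C(p)).$$

For constant $C$ and $Q$ in finite dimensions, Huong, Xu and Yen [13] characterized the Aubin property of $\Sigma$ at nonzero solutions. Uderzo [16] treated general data through a dual regularity condition (DRC), which requires a constant $\tau(\delta)$ to be positive. Writing $A(p,x)=A_px$, he obtained in [16, Theorem 3.4] the estimate
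$$\operatorname{Lip}(\Sigma;\bar p,\bar x)\le\frac{\operatorname{Lip}(C;\bar p,\bar x)+\operatorname{lip}(A;(\bar p,\bar x))+\operatorname{Lip}(Q;\bar p,A_{\bar p}\bar x)}{\tau(\delta)}.\tag{1}$$
First-order approximations of $\Sigma$ under the same condition are studied in [17].

The Aubin property compares two problems at a time. The question addressed here is whether the same qualification allows all the problems to be solved coherently: *does $\Sigma$ have a Lipschitz selection, with a constant of the size appearing in (1)?* Two uses of such a result are the following.

- *Programs and bi-level problems with* (SFP$_p$) *constraints.* A Lipschitz retraction $\Pi(p,\cdot)$ onto $\Sigma(p)$ removes the constraint $x\in\Sigma(p)$ through the substitution $x=\Pi(p,\xi)$, and keeps a Lipschitz objective Lipschitz.
- *Discretized reconstruction problems.* Here the dimension grows with the resolution, so a useful stability constant should not depend on it.

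The classical constructions do not answer the question. The metric projection is in general only $1/2$-Hölder with respect to the set [9]. The Steiner point gives Lipschitz selections and parameterizations in $\mathbb R^n$ [1, Chapter 9], but it loses a factor of order $\sqrt n$, and there is no Lipschitz selector for all bounded closed convex sets in infinite dimensions [15]. The selection theorem of [10] for metrically regular maps gives selections that are continuous and calm. Lipschitz solution functions have also been studied under polyhedrality or rank assumptions [3, 12]. To the author's knowledge, no dimension-free global result was available for general convex sets and a moving operator.

### 1.1 Plan, method and contributions

Section 2 collects the tools. Section 3 contains a basic selection theorem and its two main consequences: a global Lipschitz retraction (Theorem 3.2) and a selection counterpart of (1) (Theorem 3.3). The only qualification used is an error bound along the given family. No surjectivity, interiority or constant rank condition is imposed, and $A_p$ need not stay close to a fixed operator.

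Section 4 shows that the answer depends on the geometry of $\mathbb Y$, which plays no role in (1). For $\mathbb Y=L_q[0,1]$ it is affirmative exactly when $2\le q<\infty$.

The method starts from a duality reduction to weighted finite networks, as in Ball's work on Lipschitz extension [2]. On each network one minimizes, over all selections, the quadratic form of a *square root* of the Laplacian. The error bound turns optimality into a pointwise inequality, in which the motion of the operator appears as a commutator.

Three further ideas are borrowed. Inequality (2) below is a set-valued relative of a condition used by Ciosmak [8] for extending Lipschitz maps. Lemma 2.3 adapts to matrices the obstacle argument of Ouyang, Spector and Stockdale [14], which was carried to manifolds in [7] and to graphs in [18]. Lemma 2.4 is a weak substitute, valid on every network, for Calderón's commutator estimate [5].

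### 1.2 Notation

Closed balls and closed enlargements of sets are written ${\rm B}[x;r]$ and ${\rm B}[S;r]$. The normal cone of convex analysis is ${\rm N}(x;S)$, and $\mathcal L(\mathbb X,\mathbb Y)$ carries the operator norm. The local Lipschitz modulus of a map is $\operatorname{lip}$. The Aubin bound $\operatorname{Lip}(F;\bar p,\bar x)$ is the infimum of those $\ell$ for which there are neighbourhoods $U$ of $\bar p$ and $\Omega$ of $\bar x$ with
$$\operatorname{dist}(x;F(p'))\le \ell\, d(p,p')\qquad\forall p,p'\in U,\ \forall x\in F(p)\cap\Omega .$$
The Schatten class $S_q$ consists of the compact operators on a real Hilbert space whose singular values belong to $\ell_q$.

## 2 Preliminaries

Fix $q\in[2,\infty)$, and put $r=q/(q-1)$ and
$$\rho_2=1,\qquad \rho_q=6q+\frac{3q}{q-2}\quad(q>2).$$
Let $\mathcal Z_q$ be the class of spaces isometric to a closed subspace of some $L_q(\mu;S_q)$. It contains $L_q(\mu)$, $S_q$ and all Hilbert spaces, and it is stable under finite weighted $\ell_q$-sums. The class $\mathcal Z_2$ consists of the Hilbert spaces.

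Unless otherwise stated, the following assumptions are in force:

- $(a_0)$ $\mathbb X$ is a Hilbert space and $\mathbb Y\in\mathcal Z_q$;
- $(a_1)$ the sets $C(p)$ and $Q(p)$ are nonempty, closed and convex;
- $(a_2)$ $A_p\in\mathcal L(\mathbb X,\mathbb Y)$.

### 2.1 Selections and controlled multifunctions

**Definition 2.1.** The *selection bound* $\operatorname{Sel}(F;\bar p,\bar x)$ is the infimum of those $\ell$ for which there are neighbourhoods $U$ of $\bar p$ and $\Omega$ of $\bar x$ with the following property: every point of $\operatorname{gph}F\cap(U\times\Omega)$ lies on the graph of an $\ell$-Lipschitz selection of $F$ defined on $U$.

Clearly $\operatorname{Lip}\le\operatorname{Sel}$.

**Definition 2.2.** Let $\mathbb W,\mathbb Z$ be normed spaces and $F:P\rightrightarrows\mathbb W$. A map $g:U\times \mathbb W\to\mathbb Z$ *controls* $F$ on $U\times\Omega$ if
$$\operatorname{dist}\Big(\sum_j\lambda_jx_j;F(p)\Big)\le\Big\|\sum_j\lambda_j\big[g(p,x_j)-g(p_j,x_j)\big]\Big\|\tag{2}$$
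for all $p\in U$, all finite families $(p_j,x_j)\in\operatorname{gph}F\cap(U\times\Omega)$, and all $\lambda_j\ge0$ with sum $1$.

If one can take $g(p,x)=h(p)$, with $h$ a $\beta$-Lipschitz map into a space of class $\mathcal Z_q$, then $F$ is *$\beta$-driven* on $U\times\Omega$. The set $U\times\Omega$ is not mentioned when it is the whole space.

**Remark 2.1.** (i) A translated convex set $F(p)=F_0+h(p)$ in a space of class $\mathcal Z_q$ is $\beta$-driven whenever $h$ is $\beta$-Lipschitz. In particular, a constant convex set is $\beta$-driven for every $\beta>0$.

(ii) Let $P\in\mathcal Z_q$ and let $F$ have convex graph, as in [16, Section 4]. Then $F$ is $\beta$-driven near $(\bar p,\bar x)$ for every $\beta>\operatorname{Lip}(F;\bar p,\bar x)$. Indeed, $\sum\lambda_jx_j\in F(\sum\lambda_jp_j)$, so (2) holds with $h(p)=\beta p$ on a product of small balls.

### 2.2 Tools from convex analysis

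In this subsection $\mathbb Y$ may be any Banach space. Fix $(\bar p,\bar x)\in\operatorname{gph}\Sigma$ and $\delta\in(0,\infty]$. Write $d_Q=\operatorname{dist}(A_px;Q(p))$ and $d_C=\operatorname{dist}(x;C(p))$. The constant $\tau(\delta)$ of [16] is the infimum of $\|A_p^*y^*+x^*\|$ subject to the following conditions:

- $d(p,\bar p)<\delta$, $\|x-\bar x\|<\delta$ and $\nu(p,x)>0$;
- $y^*\in{\rm N}(A_px;{\rm B}[Q(p);d_Q])$ and $x^*\in{\rm N}(x;{\rm B}[C(p);d_C])$ have norm at most $1$;
- $\|y^*\|=1$ if $d_Q>0$, and $\|x^*\|=1$ if $d_Q=0$.

Condition (DRC) asks that $\tau(\delta)>0$ for some $\delta$. By the sum and chain rules, every subgradient of $\nu(p,\cdot)$ at such a point $x$ is one of the vectors $A_p^*y^*+x^*$. If $C\equiv\mathbb X$, these vectors are exactly the subgradients.

The next lemma is a form of [16, Theorem 3.1].

**Lemma 2.1.** *Let $\tau=\tau(\delta)>0$. If $d(p,\bar p)<\delta$ and $\|x-\bar x\|+\nu(p,x)/\tau<\delta$, then $\operatorname{dist}(x;\Sigma(p))\le\nu(p,x)/\tau$.*

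*Proof.* Take $t<\tau$ close to $\tau$, and let $x'$ minimize $\nu(p,\cdot)+t\|\cdot-x\|$. Then $\|x'-x\|\le\nu(p,x)/t$, so $\|x'-\bar x\|<\delta$. Moreover, $\nu(p,\cdot)$ has a subgradient of norm at most $t$ at $x'$. Hence $\nu(p,x')=0$. Let $t\uparrow\tau$. ∎

**Lemma 2.2.** *Let $S\subseteq\mathbb X$ be closed and convex, let $D={\rm B}[z;R]$, and assume $\operatorname{dist}(z;S)\le\varepsilon R$ with $0<\varepsilon\le1/2$. Then*
$$\operatorname{dist}(x;S\cap D)\le(1+3\varepsilon)\operatorname{dist}(x;S)\qquad\forall x\in D.$$

*Proof.* One may assume $z=0$ and $R>0$. Choose $a\in S$ with $\|a\|\le\varepsilon R$. Let $x'$ be the projection of $x$ onto $S$, and put $\eta=\|x-x'\|$. Since $\langle x'-x,x'-a\rangle\le0$,
$$\|x'\|^2\le\|x\|^2+2\langle x'-x,x'\rangle\le R^2+2\varepsilon R\eta .$$
Thus $\|x'\|\le R+\varepsilon\eta$. If $\|x'\|\le R$ there is nothing more to prove. Otherwise set $t=(\|x'\|-R)/(\|x'\|-\varepsilon R)$. The point $(1-t)x'+ta$ lies in $S\cap D$, and its distance from $x'$ is at most
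$$t(\|x'\|+\varepsilon R)\le\varepsilon\eta\,\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon\eta .\qquad∎$$

### 2.3 Tools from analysis on finite networks

Let $V\subseteq P$ be a finite set with at least two points and a distinguished point $o$. Put $V'=V\setminus\{o\}$. Let $E$ be the set of two-element subsets of $V$, each with a fixed orientation. Given a probability vector $(w_e)_{e\in E}$ with positive entries, the numbers $m_i=\frac12\sum_{e\ni i}w_e$ form a probability vector on $V$.

For vector-valued functions on $V$ or on $E$, the norms $\|\cdot\|_s$ and the pairings are taken with respect to $m$ or $w$, respectively. Functions on $V'$ are extended by zero at $o$. For $e=(i,j)$ set
$$\nabla f(e)=\frac{f_i-f_j}{d(i,j)},\qquad \widetilde f(e)=\frac{f_i+f_j}2 .$$
By convexity, $\|\widetilde f\|_s\le\|f\|_s$.

A matrix $N$ indexed by $V'$ will be called a *Dirichlet matrix* if it is self-adjoint and positive definite with respect to $m$, its off-diagonal entries are nonpositive, and its row sums are nonnegative. In that case $e^{-tN}$ has nonnegative entries and row sums at most $1$. Being self-adjoint, it contracts every norm $\|\cdot\|_s$ on Banach-valued functions.

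The identity $\langle Lf,v\rangle=\langle\nabla f,\nabla v\rangle$ defines a Dirichlet matrix $L$. For $\omega>0$ put
$$\Lambda=(L+\omega^2)^{1/2},\qquad M=\Lambda-\omega=\frac1{2\sqrt\pi}\int_0^\infty(I-e^{-sL})\,e^{-s\omega^2}s^{-3/2}\,ds .$$
The integral shows that $M$ is a Dirichlet matrix, and hence so are $\Lambda$ and $\Lambda+\omega$. For Banach-valued $f$ one has
$$\|e^{-t\Lambda}f\|_s\le e^{-\omega t}\|f\|_s,\qquad \|\Lambda e^{-t\Lambda}f\|_\infty\le\frac2t\|f\|_\infty.\tag{3}$$
The first inequality follows from $\Lambda=M+\omega$. For the second, differentiate the subordination formula
$$e^{-t\Lambda}=\int_0^\infty\phi_t(s)e^{-s\Lambda^2}ds,\qquad \phi_t(s)=\frac{t}{2\sqrt\pi}s^{-3/2}e^{-t^2/4s}.$$
Here $\partial_t\phi_t=\phi_t/t-t\phi_t/(2s)$. Each of these two nonnegative terms has integral $1/t$, because $\int\phi_t\,ds=1$ for all $t$.

Finally, Hilbert-valued functions satisfy
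$$\|\nabla f\|_2\le\|\Lambda f\|_2\le\|(\Lambda+\omega)f\|_2.\tag{4}$$

**Lemma 2.3.** *Let $N=\Lambda$ or $N=\Lambda+\omega$. Every $f:V'\to L_r(\mu;S_r)$ satisfies $\|\nabla f\|_r\le\rho_q\|Nf\|_r$.*

*Proof.* For $q=2$ this is (4), so let $r<2$. By integration in $\mu$ and density of the finite rank operators, it is enough to treat functions whose values are square matrices, paired by the trace.

Put $h=Nf$ and fix $t>0$. Let $u$ minimize
$$\tfrac12\langle Nu,u\rangle-\langle h,u\rangle+t\sum_im_i\|u_i\|_{S_1},$$
and set $y=h-Nu$. Optimality gives $\|y_i\|_{\rm op}\le t$ and $\langle y_i,u_i\rangle=t\|u_i\|_{S_1}$. Consequently $y_i$ has at least $\operatorname{rank}u_i$ singular values equal to $t$, so
$$t^2\operatorname{rank}u_i\le\|y_i\|_{S_2}^2 .$$
The signs of the entries of $N$ also give
$$\langle Nu,y\rangle=\sum_im_i\sum_jN_{ij}\langle u_i,y_j\rangle\ge t\sum_im_i\|u_i\|_{S_1}\sum_jN_{ij}\ge0 .$$

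With $s$ running over the singular values of $h_i$, define
$$G=\sum_im_i\|y_i\|_{S_2}^2,\qquad H_1(t)=\sum_im_i\sum_{s>t}s,\qquad H_2(t)=\sum_im_i\sum_{s\le t}s^2 .$$
Then $G\le\langle h,y\rangle\le tH_1+\sqrt{H_2G}$, whence $G\le2tH_1+H_2$.

Let $n_e(t)$ be the number of singular values of $\nabla f(e)$ that exceed $t$. Since $\nabla f=\nabla u+\nabla N^{-1}y$, for $e=(i,j)$ one has
$$n_e(t)\le\operatorname{rank}u_i+\operatorname{rank}u_j+t^{-2}\|\nabla N^{-1}y(e)\|_{S_2}^2 .$$
Averaging and using (4) for the Hilbert–Schmidt norm gives
$$\sum_ew_en_e(t)\le3t^{-2}G\le 6t^{-1}H_1(t)+3t^{-2}H_2(t).$$
Multiply by $rt^{r-1}$ and integrate over $t>0$. The result is
$$\|\nabla f\|_r^r\le\Big(\frac{6r}{r-1}+\frac{3r}{2-r}\Big)\|h\|_r^r=\rho_q\|h\|_r^r .$$
Since $\rho_q^{1/r}\le\rho_q$, the lemma follows. ∎

**Lemma 2.4.** *Let $\mathbb Z=L_q(\mu;S_q)$ and let $T:V\to\mathcal L(\mathbb X,\mathbb Z)$ be $\alpha$-Lipschitz, acting by $(Tx)_i=T_ix_i$. If $x:V'\to\mathbb X$ and $\|x\|_\infty\le R$, then*
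$$\|(\Lambda T-T\Lambda)x\|_2\le\alpha\rho_q\Big[(q-1)R+\frac3{2\omega}\|\Lambda x\|_2\Big].$$

*Proof.* The commutator $K=\Lambda T-T\Lambda$ satisfies $\Lambda K+K\Lambda=LT-TL$. Therefore
$$K=\int_0^\infty e^{-t\Lambda}(LT-TL)e^{-t\Lambda}\,dt .$$
Take $v:V'\to L_r(\mu;S_r)$ with $\|v\|_2\le1$, and write $x_t=e^{-t\Lambda}x$ and $v_t=e^{-t\Lambda}v$. Apply the product rule $\nabla(Tx)=(\nabla T)\widetilde x+\widetilde T\nabla x$ to $Tx_t$ and to $T^*v_t$. The terms containing $\widetilde T$ cancel, leaving
$$\langle Kx,v\rangle=\int_0^\infty\langle(\nabla T)\widetilde{x_t},\nabla v_t\rangle\,dt-\int_0^\infty\langle(\nabla T)\nabla x_t,\widetilde{v_t}\rangle\,dt=:I_1-I_2 .$$
By (3) and (4),
$$|I_2|\le\alpha\|\Lambda x\|_2\int_0^\infty e^{-2\omega t}dt=\frac{\alpha}{2\omega}\|\Lambda x\|_2 .$$

Since $v_t=-\frac d{dt}\Lambda^{-1}v_t$, integration by parts gives
$$I_1=\langle(\nabla T)\widetilde x,\nabla\Lambda^{-1}v\rangle-\int_0^\infty\langle(\nabla T)\widetilde{\Lambda x_t},\nabla\Lambda^{-1}v_t\rangle\,dt .$$
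Lemma 2.3 yields $\|\nabla\Lambda^{-1}v_t\|_r\le\rho_q\|v_t\|_r\le\rho_qe^{-\omega t}$. By Hölder's inequality,
$$|I_1|\le\alpha\rho_q\Big[R+\int_0^\infty\|\Lambda x_t\|_q\,e^{-\omega t}dt\Big].$$

Put $a=2/q\in(0,1]$. By (3),
$$\|\Lambda x_t\|_q\le\|\Lambda x_t\|_2^a\|\Lambda x_t\|_\infty^{1-a}\le\|\Lambda x\|_2^a(2R/t)^{1-a}.$$
Using $\Gamma(a)\le1/a$ and Young's inequality, one obtains
$$\int_0^\infty\|\Lambda x_t\|_q\,e^{-\omega t}dt\le\frac1a\Big(\frac{\|\Lambda x\|_2}\omega\Big)^a(2R)^{1-a}\le\frac{\|\Lambda x\|_2}\omega+(q-2)R .$$
Add the two estimates, recall that $\rho_q\ge1$, and take the supremum over $v$. ∎

## 3 Lipschitz selections of $\Sigma$ under metric perturbations

### 3.1 A basic selection theorem and the control of $\Sigma$

All the positive results of the paper are derived from the next statement.

**Theorem 3.1.** *Let $F:P\rightrightarrows\mathbb X$ have nonempty closed convex values, let $(p_0,x_0)\in\operatorname{gph}F$, and let $\alpha,\beta,R>0$. Suppose that:*

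- (i) *$F(p)\subseteq{\rm B}[x_0;R]$ for every $p$;*
- (ii) *$F$ is controlled by $g(p,x)=T_px+b(p)$, where $T_p\in\mathcal L(\mathbb X,\mathbb Z)$ and $\mathbb Z\in\mathcal Z_q$;*
- (iii) *$p\mapsto T_p$ is $\alpha$-Lipschitz and $g(\cdot,x_0)$ is $\beta$-Lipschitz.*

*Then, for every $\theta\in(0,1/2]$, $F$ has a selection $\sigma$ on $P$ with $\sigma(p_0)=x_0$ and Lipschitz constant at most*
$$\ell=\frac{\rho_q}{1-\theta}\Big(\beta+\frac q\theta\,\alpha R\Big).$$

*Proof.* After translating $\mathbb X$, subtracting a constant from $g$ and enlarging $\mathbb Z$, one may assume that $x_0=0$, $b(p_0)=0$ and $\mathbb Z=L_q(\mu;S_q)$. Then $b$ is $\beta$-Lipschitz.

*Step 1: a pointwise inequality.* Consider a network $(V,w)$ with $o=p_0$, and choose $\omega=3\alpha\rho_q/(2\theta)$. Let $x$ minimize $\langle Mx,x\rangle$ over the weakly compact convex set $\mathcal F=\prod_{i\in V'}F(i)$.

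For $i\in V'$ put
$$\lambda_{ij}=-M_{ij}/M_{ii}\quad(j\in V'\setminus\{i\}),\qquad\lambda_{io}=1-\sum_{j\in V'\setminus\{i\}}\lambda_{ij}.$$
These numbers are nonnegative because $M$ is a Dirichlet matrix. Set $y_i=\sum_{j\in V\setminus\{i\}}\lambda_{ij}x_j$. As a function of $x_i$ alone, $\langle Mx,x\rangle$ equals $m_iM_{ii}\|x_i-y_i\|^2$ plus a constant. So $x_i$ is the projection of $y_i$ onto $F(i)$.

Since $x_o=0\in F(o)$, inequality (2) applies to $y_i$ and gives
$$\|(Mx)_i\|=M_{ii}\operatorname{dist}(y_i;F(i))\le M_{ii}\Big\|\sum_{j\in V\setminus\{i\}}\lambda_{ij}\big[(T_i-T_j)x_j+b_i-b_j\big]\Big\|.$$
The right-hand side is the norm of $\big((MT-TM)x+Mb\big)_i$. As $M$ and $\Lambda$ differ by a scalar,
$$\|Mx\|_2\le\|(\Lambda T-T\Lambda)x\|_2+\|Mb\|_2.\tag{5}$$

*Step 2: the energy estimate.* One has $M=L(\Lambda+\omega)^{-1}$. For $v:V'\to L_r(\mu;S_r)$, Lemma 2.3 therefore gives
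$$\langle Mb,v\rangle=\langle\nabla b,\nabla(\Lambda+\omega)^{-1}v\rangle\le\beta\rho_q\|v\|_r\le\beta\rho_q\|v\|_2 .$$
Thus $\|Mb\|_2\le\rho_q\beta$. From (5), Lemma 2.4 and the choice of $\omega$,
$$\|\Lambda x\|_2\le\omega R+\|Mx\|_2\le\rho_q\beta+\rho_q\Big(q-1+\frac3{2\theta}\Big)\alpha R+\theta\|\Lambda x\|_2 .$$
For $q\ge2$ and $\theta\le1/2$ one has $q-1+3/(2\theta)\le q/\theta$. Hence $\|\Lambda x\|_2\le\ell$, and (4) yields
$$\sum_ew_e\|\nabla x(e)\|^2\le\ell^2.\tag{6}$$

*Step 3: removal of the weights.* Keep $V$ fixed and consider
$$\mathcal S=\{t\in\mathbb R^E:\ \exists x\in\mathcal F\text{ such that }t_e\ge\|\nabla x(e)\|^2\ \ \forall e\}.$$
This set is convex, and it is closed because $\mathcal F$ is weakly compact. If it did not contain $(\ell^2,\dots,\ell^2)$, separation would give a probability vector $w$ with $\inf_{t\in\mathcal S}\sum w_et_e>\ell^2$. Since $\mathcal S\subseteq\mathbb R^E_+$, this inequality survives mixing $w$ with a small multiple of the uniform vector. That contradicts (6). So $F$ has an $\ell$-Lipschitz selection on $V$ that vanishes at $p_0$.

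Finally, $\prod_{p\in P}F(p)$ is compact in the product of the weak topologies. The conditions $\sigma(p_0)=0$ and $\|\sigma(p)-\sigma(p')\|\le\ell d(p,p')$ define closed subsets of it. These subsets have the finite intersection property, so they have a common point. ∎

The link with "split" feasibility is that an error bound produces a control.

**Proposition 3.1.** *Let $U\subseteq P$, $D={\rm B}[z;R]$ and $\varepsilon\in(0,1/2]$. Suppose that, for some positive constants:*

- (i) *$C$ is $\beta_C$-driven on $U\times D$, and $Q$ is $\beta_Q$-driven on $U\times A(U\times D)$;*
- (ii) *on $U$, the map $p\mapsto A_p$ is $\alpha$-Lipschitz and $p\mapsto A_px$ is $\beta_A$-Lipschitz for every $x\in D$;*
- (iii) *$\operatorname{dist}(z;\Sigma(p))\le\varepsilon R$ for $p\in U$;*
- (iv) *$\operatorname{dist}(x;\Sigma(p))\le\kappa\nu(p,x)$ for $p\in U$ and $x\in D\cap\operatorname{conv}C(U)$.*

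*Put $\gamma=(1+3\varepsilon)\kappa(\beta_C+\beta_A+\beta_Q)$. Then $F=\Sigma(\cdot)\cap D:U\rightrightarrows\mathbb X$ is controlled by a map $g(p,x)=T_px+b(p)$ into a space of class $\mathcal Z_q$. Moreover, $T$ is $(\gamma\alpha/\beta_A)$-Lipschitz, and $g(\cdot,x)$ is $\gamma$-Lipschitz for every $x\in D$.*

*Proof.* Let $h_C$ and $h_Q$ be the maps provided by (i). Take $p\in U$, points $(p_j,x_j)\in\operatorname{gph}F$ and a convex combination $x=\sum\lambda_jx_j$. Write $\Delta h=h(p)-\sum\lambda_jh(p_j)$. Apply (2) to the points $x_j\in C(p_j)$ and to the points $A_{p_j}x_j\in Q(p_j)$. This gives
$$\nu(p,x)\le\|\Delta h_C\|+\Big\|\sum_j\lambda_j(A_p-A_{p_j})x_j\Big\|+\|\Delta h_Q\| .$$
By Lemma 2.2 and (iv), $\operatorname{dist}(x;F(p))\le(1+3\varepsilon)\kappa\nu(p,x)$.

For $k\in\{C,A,Q\}$ set $t_k=\beta_k/(\beta_C+\beta_A+\beta_Q)$. Equip the product of the three target spaces with the norm
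$$\|(z_C,z_A,z_Q)\|=\Big(\sum_kt_k\big(\|z_k\|/t_k\big)^q\Big)^{1/q}\ \ge\ \sum_k\|z_k\|.$$
Then $g(p,x)=(1+3\varepsilon)\kappa\,(h_C(p),A_px,h_Q(p))$ controls $F$. The Lipschitz constants follow from the formula for the norm, using $t_A^{1/q-1}\le1/t_A$ in the case of $T$. ∎

### 3.2 A condition for a global Lipschitz retraction

**Theorem 3.2 (Lipschitz retraction onto $\Sigma$).** *Let $D={\rm B}[0;R]$. Suppose that, for some positive constants:*

- (i) *$C$ is $\beta_C$-driven and $Q$ is $\beta_Q$-driven;*
- (ii) *$p\mapsto A_p$ is $\alpha$-Lipschitz on $P$;*
- (iii) *$\operatorname{dist}(0;\Sigma(p))\le R/3$ for every $p\in P$;*
- (iv) *$\operatorname{dist}(x;\Sigma(p))\le\kappa\nu(p,x)$ on $P\times D$.*

*Then there is a map $\Pi:P\times D\to D$ such that:*

- (t) *$\Pi(p,\xi)\in\Sigma(p)$ and $\|\Pi(p,\xi)-\xi\|\le6\operatorname{dist}(\xi;\Sigma(p))$;*
- (tt) *for all $p,p'\in P$ and $\xi,\xi'\in D$,*
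$$\|\Pi(p,\xi)-\Pi(p',\xi')\|\le120\,q\rho_q\Big[2\kappa(\beta_C+\alpha R+\beta_Q)\,d(p,p')+\|\xi-\xi'\|\Big].$$

By Lemma 2.1, hypothesis (iv) holds whenever $\tau(\infty)\ge1/\kappa$. If $x_0\in\Sigma(p_0)\cap D$, then $\Pi(\cdot,x_0)$ is a Lipschitz selection through $(p_0,x_0)$, defined on all of $P$.

*Proof.* Apply Proposition 3.1 with $U=P$, $\varepsilon=1/3$ and $\beta_A=\alpha R$. It provides $F$, $g$ and $\gamma=2\kappa(\beta_C+\alpha R+\beta_Q)$, with $T$ being $(\gamma/R)$-Lipschitz.

Give $P\times D$ the metric $\gamma d(p,p')+\|\xi-\xi'\|$. Inequality (2) for one-point families shows that $F$ is $\gamma$-Lipschitz in the Hausdorff distance. So $\varphi(p,\xi)=\operatorname{dist}(\xi;F(p))$ is $1$-Lipschitz. Define
$$\widehat F(p,\xi)=F(p)\cap{\rm B}[\xi;3\varphi(p,\xi)].$$
Its values are nonempty, closed and convex.

Fix $(p,\xi)$, take $x_j\in\widehat F(p_j,\xi_j)$, and let $x=\sum\lambda_jx_j$ be a convex combination. The number $\eta_1=\operatorname{dist}(x;F(p))$ is bounded by the right-hand side of (2). The distance $\eta_2$ from $x$ to ${\rm B}[\xi;3\varphi(p,\xi)]$ satisfies
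$$\eta_2\le\Big\|\xi-\sum_j\lambda_j\xi_j\Big\|+3\Big|\varphi(p,\xi)-\sum_j\lambda_j\varphi(p_j,\xi_j)\Big| .$$
Project $x$ onto this ball and apply Lemma 2.2 with $\varepsilon=1/3$. This gives
$$\operatorname{dist}(x;\widehat F(p,\xi))\le\eta_2+2(\eta_1+\eta_2)\le3(\eta_1+\eta_2).$$
Therefore $\widehat F$ is controlled by
$$\widehat g((p,\xi),x)=9\big(g(p,x),\xi,3\varphi(p,\xi)\big),$$
with values in the $\ell_q$-sum of the three spaces.

For $x\in D$ the map $\widehat g(\cdot,x)$ is $45$-Lipschitz, and the linear part of $\widehat g$ is $(9/R)$-Lipschitz. Apply Theorem 3.1 at any point of $\operatorname{gph}\widehat F$, with radius $2R$ and $\theta=1/2$. It yields a selection $\Pi$ of $\widehat F$ with constant $2\rho_q(45+36q)\le120q\rho_q$, which proves (tt). Assertion (t) follows because $\varphi(p,\xi)\le2\operatorname{dist}(\xi;\Sigma(p))$ by Lemma 2.2. ∎

### 3.3 A condition for local Lipschitz selections

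**Theorem 3.3 (Selection bound of $\Sigma$).** *Let $(\bar p,\bar x)\in\operatorname{gph}\Sigma$. Suppose that:*

- (i) *$C$ is $\beta_C$-driven near $(\bar p,\bar x)$, and $Q$ is $\beta_Q$-driven near $(\bar p,A_{\bar p}\bar x)$;*
- (ii) *$A$ is Lipschitz around $(\bar p,\bar x)$;*
- (iii) *(DRC) holds.*

*Then*
$$\operatorname{Sel}(\Sigma;\bar p,\bar x)\le\rho_q\,\frac{\beta_C+\operatorname{lip}(A(\cdot,\bar x);\bar p)+\beta_Q}{\tau(\delta)}.\tag{7}$$
*Instead of* (iii), *one may assume that $\operatorname{dist}(x;\Sigma(p))\le\kappa\nu(p,x)$ for all $(p,x)$ near $(\bar p,\bar x)$ with $x\in\operatorname{conv}C(P)$. Then* (7) *holds with $\kappa$ in place of $1/\tau(\delta)$.*

*Proof.* By enlarging them slightly, all constants may be taken positive. From (ii) and linearity in $x$, the map $p\mapsto A_p$ is $\alpha$-Lipschitz near $\bar p$ for some $\alpha$. Together with (2) for one-point families, this shows that $\nu(p,x)\to0$ as $(p,x)\to(\bar p,\bar x)$. By Lemma 2.1, it is therefore enough to prove the last assertion. Its hypothesis gives $\operatorname{dist}(\bar x;\Sigma(p))\to0$ as $p\to\bar p$.

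Fix $\varepsilon\in(0,1/2]$ and $\beta_A>\operatorname{lip}(A(\cdot,\bar x);\bar p)$. For every small $R>0$ there is a neighbourhood $U$ of $\bar p$ on which Proposition 3.1 applies with $D={\rm B}[\bar x;R]$. Use Theorem 3.1 on $U$, with radius $2R$ and $\theta=\varepsilon$. Through every point of $\operatorname{gph}\Sigma\cap(U\times D)$ it gives a selection with constant
$$\rho_q\kappa(\beta_C+\beta_A+\beta_Q)\,\frac{1+3\varepsilon}{1-\varepsilon}\Big(1+\frac{2q\alpha R}{\varepsilon\beta_A}\Big).$$
Let $R\downarrow0$, then $\varepsilon\downarrow0$, and then $\beta_A\downarrow\operatorname{lip}(A(\cdot,\bar x);\bar p)$. ∎

**Remark 3.1.** Let $P$ and $\mathbb Y$ be Hilbert spaces, and let $C$ and $Q$ have convex graphs. Since $\rho_2=1$, Remark 2.1(ii) shows that (1) remains true with $\operatorname{Sel}$ on its left-hand side.

For the solution map studied in [13], the two bounds coincide.

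**Corollary 3.1.** *Let $\mathbb Y$ be a Hilbert space, let $C$ and $Q$ be constant, and let $\Sigma(A)=C\cap A^{-1}(Q)$ on $P=\mathcal L(\mathbb X,\mathbb Y)$. If $0\ne\bar x\in\Sigma(\bar A)$, then $\operatorname{Sel}(\Sigma;\bar A,\bar x)=\operatorname{Lip}(\Sigma;\bar A,\bar x)$.*

*Proof.* Only the inequality $\le$ needs proof, so let $\ell>\operatorname{Lip}(\Sigma;\bar A,\bar x)$. Take $(A,x)$ near $(\bar A,\bar x)$ with $x\in C$, and let $y$ be the projection of $Ax$ onto $Q$. The operator
$$A'=A+\|x\|^{-2}\langle x,\cdot\rangle(y-Ax)$$
satisfies $x\in\Sigma(A')$ and $\|A'-A\|=\nu(A,x)/\|x\|$. Hence $\operatorname{dist}(x;\Sigma(A))\le\ell\nu(A,x)/\|x\|$.

Apply the last assertion of Theorem 3.3 with $q=2$, any $\kappa>\ell/\|\bar x\|$, and $\beta_C,\beta_Q$ arbitrarily small. Since $A\mapsto A\bar x$ is $\|\bar x\|$-Lipschitz, this gives $\operatorname{Sel}\le\ell$. ∎

## 4 The role of the space $\mathbb Y$

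In this section the requirement $\mathbb Y\in\mathcal Z_q$ is dropped. The counterexample below rests on Enflo's inequality [11]. For every map $f$ from $\{-1,1\}^k$ into a Hilbert space,
$$\mathbb E\|f(\epsilon)-f(-\epsilon)\|^2\le\sum_{i=1}^k\mathbb E\|f(\epsilon)-f(\epsilon^{(i)})\|^2,\tag{8}$$
where $\epsilon$ is uniformly distributed and $\epsilon^{(i)}$ is $\epsilon$ with its $i$-th sign reversed.

**Example 4.1.** Fix $1\le s<2$. Let $\mathbb X=L_2[0,1]$, and give $\mathbb Y_0=L_2[0,1]\times L_s[0,1]\times\mathbb R$ the maximum norm. Let $P$ be the set of those $p\in L_s[0,1]$ for which $|p|$ equals a constant $t(p)$ almost everywhere, with the $L_s$ metric. Define
$$C\equiv\mathbb X,\qquad Ax=(x,x,0),\qquad Q(p)=Q_0+(0,p,-t(p)),$$
where $Q_0=\{(x,y,t):\|x\|_{L_2}\le2t,\ \|y\|_{L_s}\le t/2\}$. The translation is $1$-Lipschitz, and
$$\Sigma(p)=\{x:\ \|x\|_{L_2}\le2t(p),\ \|x-p\|_{L_s}\le t(p)/2\}\ni p .$$

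*Condition (DRC) holds globally.* Write $t=t(p)$ and suppose $\nu=\nu(p,x)>0$. Then
$$\|x\|_{L_2}\le2t+3\nu,\qquad\|x-p\|_{L_s}\le(t+3\nu)/2 .$$
It follows that $x'=(tx+3\nu p)/(t+3\nu)$ belongs to $\Sigma(p)$ and that $\|x-x'\|_{L_2}\le9\nu$. Every subgradient $v$ of $\nu(p,\cdot)$ at $x$ satisfies $\nu\le\langle v,x-x'\rangle$. Hence $\tau(\infty)\ge1/9$.

*No selection is Lipschitz near $\bar p=0$.* Suppose that $\sigma$ is an $\ell$-Lipschitz selection near $0$, and fix a small $t>0$. Divide $[0,1]$ into $k$ equal intervals, and let $p_\epsilon$ take the value $t\epsilon_i$ on the $i$-th one. Then
$$\|\sigma(p_\epsilon)-\sigma(p_{-\epsilon})\|_{L_2}\ge\|\sigma(p_\epsilon)-\sigma(p_{-\epsilon})\|_{L_s}\ge2t-t=t,$$
whereas $d(p_\epsilon,p_{\epsilon^{(i)}})=2tk^{-1/s}$. By (8),
$$\ell\ge\tfrac12k^{1/s-1/2}.\tag{9}$$
This is impossible for large $k$.

**Theorem 4.1.** *Let $1\le q\le\infty$ and $\mathbb Y=L_q[0,1]$. The following are equivalent:*

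- (i) *$2\le q<\infty$;*
- (ii) *for every Hilbert space $\mathbb X$, every metric space $P$, and every family with constant $C$, with $Q(p)=Q_0+b(p)$, and with $A_p$ and $b(p)$ Lipschitz in $p$, condition (DRC) near $(\bar p,\bar x)$ implies that $\Sigma$ has a Lipschitz selection near $\bar p$.*

*Proof.* Theorem 3.3 and Remark 2.1(i) show that (i) implies (ii).

If $q<2$, the space $\mathbb Y_0$ with $s=q$ embeds isomorphically into $L_q[0,1]$, by Khintchine's inequality. Being separable, $\mathbb Y_0$ also embeds into $L_\infty[0,1]$. Composing the data of Example 4.1 with such an embedding leaves $\Sigma$ unchanged and changes $\nu$ by at most a constant factor. The error bound persists, and so does (DRC), because $C\equiv\mathbb X$. Thus (ii) fails for $q<2$ and for $q=\infty$. ∎

For $q=\infty$ in finite dimensions, the loss is only polylogarithmic. The next statement covers linear matrix inequalities and, through diagonal matrices, residuals measured in the maximum norm.

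**Corollary 4.1.** *Let $\mathbb Y=\mathbb R^{n\times n}$, $n\ge2$, carry the spectral norm. Let $C\subseteq{\rm B}[0;R]$ be constant and let $Q(p)=Q_0+b(p)$. Suppose that $p\mapsto A_p$ is $\alpha$-Lipschitz, that $b$ is $\beta$-Lipschitz, and that $\operatorname{dist}(x;\Sigma(p))\le\kappa\nu(p,x)$ on $P\times C$. Then every point of $\operatorname{gph}\Sigma$ lies on a selection defined on $P$ with Lipschitz constant at most*
$$c\,\kappa\log n\,(\beta+\alpha R\log n),$$
*where $c$ is an absolute constant.*

*Proof.* Take $q=\max\{3,\log n\}$. Then $\rho_q\le9q$ and $\|y\|_{\rm op}\le\|y\|_{S_q}\le e\|y\|_{\rm op}$. By convexity of $C$ and $Q_0$, the map $g(p,x)=\kappa(A_px-b(p))$, with values in $S_q$, controls $\Sigma$. Theorem 3.1 with $\theta=1/2$ and radius $2R$ gives the constant $18eq\kappa(\beta+\alpha R+4q\alpha R)$. If one of the constants vanishes, enlarge it and pass to the limit by the compactness used in Step 3 of that theorem. ∎

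**Remark 4.1.** (i) A factor of order $\sqrt{\log n}$ is unavoidable in Corollary 4.1. Take $s=1$ in Example 4.1 and restrict all function spaces to step functions on $k$ equal intervals. Let $P=\{p_\epsilon\}$ with $t=1$, and let $C={\rm B}[0;2]$. The image space has dimension $2k+1$. A $1/2$-net of its dual sphere embeds it into $\ell_\infty^n$ with distortion $2$, where $n=5^{2k+1}$. On the other hand, (9) gives $\ell\ge\sqrt k/2$.

(ii) The assumption that the sets are driven cannot be weakened to Lipschitz continuity. The map $\Sigma$ of Example 4.1 is $9$-Lipschitz in the Hausdorff distance. Use it as the datum $C$ of a new family, with $A=0$ and $Q=\{0\}\subset\mathbb R$. Then $\tau(\infty)=1$, yet there is no Lipschitz selection near $0$.

(iii) The decision space cannot be an arbitrary Banach space. Let $A:\ell_1\to\ell_2$ be a quotient map, $C\equiv\ell_1$ and $Q(p)=\{p\}$ for $p\in\ell_2$. Then (DRC) holds. A local Lipschitz selection would be Gâteaux differentiable somewhere, since $\ell_1$ has the Radon–Nikodým property [4, Theorem 6.42]. Its derivative would embed $\ell_2$ isomorphically into $\ell_1$, which is impossible.

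## 5 Conclusions

For driven constraint sets and a Hilbert decision space, the error bound behind the dual regularity condition yields single-valued Lipschitz solution rules. These are global in the parameter when the error bound is, they allow the operator to move, and their constants do not depend on the dimension. Unlike the Aubin property, their existence depends on the norm in which the residual is measured: on the Lebesgue scale it is guaranteed exactly for $2\le q<\infty$.

Three matters are not settled here. The selections are obtained by separation and compactness, so no algorithm is provided. The optimal dependence on $n$ in Corollary 4.1 is located only between $\sqrt{\log n}$ and $\log^2n$. It also remains open whether $\mathcal Z_q$ can be replaced by the class of all $2$-uniformly smooth spaces.
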